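# On the Least Mobility that Eradicates an SIS Epidemic with Prescribed Populations: Tight Approximation Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an SIS epidemic whose hosts move between the $n$ nodes of an undirected graph according to a continuous-time Markov chain with a prescribed stationary distribution. We ask how small the largest exit rate can be if the disease-free equilibrium is to be stable. Criteria based on the symmetrized Laplacian, such as that of Abhishek and Srivastava, can overestimate this rate by a factor of order $n^2$, and the best such criterion loses at most $n^2$. We prove that, for arbitrary populations, no efficient method does substantially better. Approximation within $n^{2-\epsilon}$ is NP-hard, and the Exponential Time Hypothesis excludes a ratio $o(n^2/\log n)$. With data given in binary, both bounds hold on series-parallel graphs. When every node holds at least half of the average population, we give a nonreversible design with ratio $10n$ and prove that ratio $n^{1-\epsilon}$ is NP-hard.

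## I. INTRODUCTION

Travel can eradicate an infection. If the infection rate exceeds the recovery rate in some regions, but not on average over the population, then sufficiently fast mixing stabilizes the disease-free state. How fast the mixing must be depends on the routes that individuals take.

The SIS patch model was analyzed by Allen, Bolker, Lou and Nevai [2], and its reproduction number does not increase when all travel rates are scaled up together [3]. Abhishek and Srivastava [1] derived the model from Markovian mobility and characterized the stability of its equilibria. Their Corollary 1(iv) quantifies how mobility offsets a deficit in recovery, using the second eigenvalue $\lambda_2$ of a symmetrized Laplacian. Their experiments compare mobility patterns that share one equilibrium population distribution.

Several works optimize travel in related epidemic models. They use semidefinite programming [5], redistribution of susceptible individuals [6], redirection of flows [7], or gradient descent to a stationary point [8]. Optimal removal of nodes or links is NP-hard; see the survey [4]. Minimizing a Perron eigenvalue is tractable when the rows of the matrix can be chosen independently [9], but a prescribed stationary distribution couples the rows.

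In Markov chain design, the fastest reversible chain solves a semidefinite program [10], and nonreversible chains can be much faster [11]. For uniform stationary distributions, Hamiltonian cycles minimize mean hitting times [12], which makes exact optimization hard. We know of no earlier approximation guarantee or inapproximability bound for the stabilization problem studied here.

In this paper, we fix the graph, the populations and the epidemic rates, and we seek the slowest mobility that stabilizes the disease-free equilibrium. Testing a given generator is an eigenvalue computation. Our question is how far the symmetrized approach of [1] can be improved when the generator has to be found.

We make three contributions.

- We show that the best symmetrized criterion loses a factor of at most $n^2$, and that achieving $n^{2-\epsilon}$ by any method is NP-hard when populations are arbitrary.
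- We construct a nonreversible design that loses at most $5/v_{\min}$, where $v_{\min}$ is the smallest population fraction.
- We show that the resulting exponent one is optimal on the class $v_{\min}\ge 1/(2n)$, unless P = NP.

Several tools are borrowed. Placing copies of a hard instance in series follows the work of Björklund, Husfeldt and Khanna on long directed cycles [13]. Our graphs are undirected, so the obstruction has to come from the epidemic rates instead of edge directions. Our use of potentials follows Donsker and Varadhan [14], and comparison with a symmetrized chain through cycle decompositions appears in [15]. The design combines proportional fairness [16] with $st$-numberings [17].

Section II states the problem and expresses stability in terms of flows. Section III proves the main theorem. Section IV gives examples, and Section V concludes.

*Mathematical notation:* We write $\mu(G)$ for the largest real part of an eigenvalue of $G$, and $\boldsymbol u\gg 0$ if all entries of $\boldsymbol u$ are positive. For a node set $U$, we put $a(U)=\sum_{i\in U}a_i$. An undirected edge consists of two opposite arcs. A *circulation* is a nonnegative function $F$ on arcs with $F_i:=\sum_jF_{ij}=\sum_jF_{ji}$ for all $i$. Every circulation is a sum of simple directed cycles $C$, possibly of length two, with weights $\omega_C>0$. The successor of $i$ on $C$ is $i^+$. We also put

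$$\mathcal D_F(\boldsymbol f)=\tfrac12\sum_{i,j}F_{ij}(f_i-f_j)^2,\qquad g(\xi)=e^\xi-1-\xi .$$

Note that $g(\xi)\ge\frac13\min\{\xi^2,1\}$ for all $\xi$, and $g(\xi)\le \xi^2$ for $|\xi|\le1$.

## II. MOBILITY DESIGN FOR THE SIS MODEL

Let $x_i$ be the fraction of the population at node $i$, and let $p_i$ be the infected fraction there. Let $B$, $D$ and $P$ be the diagonal matrices of the infection rates $\beta_i>0$, the recovery rates $\delta_i\ge0$ and the $p_i$. For an irreducible generator $Q=(q_{ij})$, the model of [1] is

$$\dot{\boldsymbol p}=(B-D-L(\boldsymbol x))\boldsymbol p-PB\boldsymbol p,\qquad \dot{\boldsymbol x}=Q^\top\boldsymbol x,$$

where $L(\boldsymbol x)$ has zero row sums and off-diagonal entries $-q_{ji}x_j/x_i$.

Let $\boldsymbol v$ be the stationary distribution of $Q$. By [1, Theorem 1], the disease-free equilibrium is globally asymptotically stable if and only if $\mu(B-D-L(\boldsymbol v))\le0$. With $V=\operatorname{diag}(\boldsymbol v)$ we have $L(\boldsymbol v)=-V^{-1}Q^\top V$, so this condition reads $\mu(Q+B-D)\le0$.

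An *instance* consists of a connected undirected graph $\mathcal G$ on $n$ nodes, a distribution $\boldsymbol v\gg0$, and the rates $\beta_i,\delta_i$. All data are rational and given in binary. A generator is *admissible* if it is irreducible, uses only arcs of $\mathcal G$, and satisfies $Q^\top\boldsymbol v=0$. It is *stabilizing* if, in addition, $\mu(Q+B-D)\le0$. Its *speed* is its largest exit rate, $\nu(Q)=\max_i(-q_{ii})$. Define

$$\nu^*=\inf\{\nu(Q): Q\text{ is stabilizing}\},$$

and let $\nu_{\rm rev}$ be the same infimum over reversible generators.

Put $F_{ij}=v_iq_{ij}$ for $i\ne j$. Admissible generators correspond to circulations whose support is strongly connected on all nodes, and the speed is $\max_iF_i/v_i$. We call $a_i=v_i(\beta_i-\delta_i)$ the *deficit* of node $i$. Scaling $\boldsymbol v$, $\boldsymbol a$ and $F$ together changes nothing, so examples will use unnormalized populations.

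**Proposition 1 (*Stability in terms of flows*).** An admissible generator is stabilizing if and only if there is a potential $\boldsymbol\phi\in\mathbb R^n$ such that

$$a_i+\sum_jF_{ij}\big(e^{\phi_j-\phi_i}-1\big)\le0\quad\text{for all } i. \tag{1}$$

In that case:

(i) $\sum_{i,j}F_{ij}\,g(\phi_j-\phi_i)\le-\sum_ia_i$;

(ii) $a(U)\le|U|\sum_{i\in U,\,j\notin U}F_{ij}$ for every node set $U$;

(iii) $\sum_ia_if_i^2\le n^2\,\mathcal D_F(\boldsymbol f)$ for every $\boldsymbol f\in\mathbb R^n$.

*Proof.* By the Perron–Frobenius theorem, $\mu(Q+B-D)\le0$ if and only if $(Q+B-D)\boldsymbol u\le0$ for some $\boldsymbol u\gg0$. Setting $u_i=e^{\phi_i}$ gives (1). Summing (1) and using $\sum F_{ij}(\phi_j-\phi_i)=0$ gives (i).

Multiply (1) by $f_i^2$, sum over $i$, and decompose $F$ into cycles:

$$\sum_ia_if_i^2\le\sum_C\omega_C\sum_{i\in C}\big(1-e^{\phi_{i^+}-\phi_i}\big)f_i^2. \tag{2}$$

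For (ii), take $\boldsymbol f$ to be the indicator of $U$. A cycle inside $U$ contributes at most zero, since $1-e^\xi\le-\xi$. Any other cycle meeting $U$ contributes at most $\omega_C|U|$ and uses an arc leaving $U$.

For (iii), we may replace $\boldsymbol f$ by $|\boldsymbol f|$. Consider a cycle of length $l$, and let $\zeta=\min_{i\in C}f_i$. By the arithmetic–geometric mean inequality, its inner sum in (2) is at most

$$\sum_{i\in C} f_i^2-l\Big(\prod_{i\in C} f_i^2\Big)^{1/l}\le2\sum_{i\in C}(f_i-\zeta)^2 .$$

The displayed inequality is clear if $\zeta=0$. Otherwise, scale so that $\zeta=1$. The left side is then at most $\sum(f_i^2-1-2\log f_i)$, and $f^2-1-2\log f\le2(f-1)^2$ for $f\ge1$.

Finally, the Cauchy–Schwarz inequality gives $4(f_i-\zeta)^2\le l\sum_{j\in C}(f_{j^+}-f_j)^2$. So the inner sum is at most $\frac{l^2}{2}\sum_{j\in C}(f_{j^+}-f_j)^2$, which proves (iii). ∎

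For a reversible generator, $F$ and $V(Q+B-D)$ are symmetric. A reversible admissible generator is therefore stabilizing exactly when

$$\sum_ia_if_i^2\le\mathcal D_F(\boldsymbol f)\quad\text{for all }\boldsymbol f\in\mathbb R^n. \tag{3}$$

**Remark 1 (*Comparison with the $\lambda_2$ condition*).** The condition in [1, Corollary 1(iv)] depends on $Q$ only through $\boldsymbol v$ and $F+F^\top$. If a sufficient condition of this kind accepts $F$, it also accepts $(F+F^\top)/2$, which is reversible and has the same speed. Hence no such condition can certify a speed below $\nu_{\rm rev}$. □

## III. ANALYSIS OF THE MOBILITY DESIGN PROBLEM

If all $a_i\le0$, every admissible generator is stabilizing. If some $a_i>0$ and $\sum_ia_i\ge0$, none is, because Proposition 1(i) would force $\boldsymbol\phi$ to be constant. We exclude both cases.

**Assumption 1.** $\sum_ia_i<0<\max_ia_i$. □

Under this assumption $0<\nu^*<\infty$; see the Appendix. An algorithm has *ratio* $\gamma$ if it returns a number in $[\nu^*,\gamma\nu^*]$. Our lower bounds apply to such algorithms even if they do not produce a generator.

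**Theorem 1 (*Approximability of the least stabilizing speed*).** Fix $\epsilon\in(0,1)$. Under Assumption 1, the following hold.

(i) $\nu_{\rm rev}\le n^2\nu^*$, and a reversible stabilizing generator of speed at most $2n^2\nu^*$ can be computed in polynomial time.

(ii) Achieving ratio $n^{2-\epsilon}$ is NP-hard on series-parallel graphs. On general graphs, it is NP-hard even when all numerators and denominators in the data are polynomially bounded in $n$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $o(n^2/\log n)$, even on series-parallel graphs.

(iii) A stabilizing generator of speed at most $5\nu^*/v_{\min}$ can be computed in polynomial time, where $v_{\min}=\min_iv_i$. In particular, ratio $10n$ is achievable when $v_{\min}\ge1/(2n)$.

(iv) Achieving ratio $n^{1-\epsilon}$ is NP-hard on instances with $v_{\min}\ge1/(2n)$.

*Proof.* If $F$ is stabilizing, then $n^2(F+F^\top)/2$ satisfies (3) by Proposition 1(iii). Hence $\nu_{\rm rev}\le n^2\nu^*$. Minimizing the speed over symmetric flows subject to (3) is a semidefinite program, which the Appendix solves within a factor $1.1$. This proves (i).

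### Lower bounds: statements (ii) and (iv)

We reduce from the following problem. We are given a connected graph $H$ on $k\ge2$ nodes, two distinct *ports* $y,z$, and integers $c_i$ with $\sum_ic_i=0$. A *neutral split* is a partition of the nodes into two connected sets, each containing one port and each having $c$-sum zero.

**Lemma 1.** Deciding whether a neutral split exists is NP-hard in each of these cases:

(a) $H=K_{2,k-2}$, and the ports form the side with two nodes;

(b) $|c_i|\le k^2$ for all $i$.

*Proof.* For (a), take a Subset Sum instance with numbers $b_1,\dots,b_{k-2}$ and target $T$. Give these numbers to the non-port nodes, and put $c_y=-T$ and $c_z=T-\sum_j b_j$. Every partition separating the ports has connected parts. It is neutral exactly when the numbers placed with $y$ sum to $T$.

For (b), we use the following NP-complete problem [19]: given disjoint nonempty node sets $Z_1,Z_2$ of a graph, decide whether they lie in two disjoint connected subgraphs. We may assume that the graph is connected. Choose $y\in Z_1$ and $z\in Z_2$. Put $c_i=1$ on $Z_1\setminus\{y\}$ and $c_i=k$ on $Z_2\setminus\{z\}$. Put $c_y=1-|Z_1|$, $c_z=k(1-|Z_2|)$, and $c_i=0$ elsewhere.

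A set $U$ containing $y$ but not $z$ has $c(U)=k|U\cap Z_2|-|Z_1\setminus U|$. This vanishes exactly when $U$ contains $Z_1$ and avoids $Z_2$. Two disjoint connected sets in a connected graph can always be extended to a partition into two connected sets. The two problems are therefore equivalent. ∎

We now place copies of $H$ as rungs across a long ring. Large deficits force intense travel inside each rung. With a neutral split, this travel can keep the two sides of the ring apart, and a slow one-way circulation suffices. Without one, every rung mixes the two sides, and the benefit of circulation is lost.

**Construction.** Fix integers $m,\ell\ge1$ and $h\ge0$. Take copies $H_1,\dots,H_m$ of $H$, with ports $y_t,z_t$, and add the following paths.

- For $t<m$, join $y_t$ to $y_{t+1}$ and $z_t$ to $z_{t+1}$ by paths with $\ell$ interior nodes each.
- Join $y_m$ to $z_m$ by a path with $2\ell$ interior nodes.
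- Join $y_1$ to $z_1$ by a path with $2m\ell+h$ interior nodes.

The $2m\ell$ interior nodes in the first two items are *hot*. In the last path, $2m\ell$ interior nodes are *cold* and $h$ are *idle*. The added paths form a cycle through all the ports, called the *ring*. The graph has $n=m(4\ell+k)+h$ nodes.

Set

$$\Gamma=1+\sum_i|c_i|,\quad\Lambda=9k^2m^3\ell,\quad A=k^3\Lambda,\quad M=\frac{k^2\Gamma^2A^2}{\ell}=81k^{12}\Gamma^2m^6\ell ,$$

and assign the following data.

| Node | Population $v_i$ | Deficit $a_i$ |
|---|---|---|
| hot | $1$ | $1$ |
| cold | $1$ | $-2$ |
| idle | $1$ | $0$ |
| copy of $i\in H$ | $kM$ | $Ac_i-\ell/k$ |

These deficits are realized by $\beta_i=2$ and $\delta_i=2-a_i/v_i\in[1,4]$. Their sum is $-3m\ell$, so Assumption 1 holds.

**Lemma 2.** If $H$ has a neutral split, then $\nu^*\le2$. Otherwise, $\nu^*\ge m^2\ell/48$.

*Proof.* Suppose that a neutral split exists. Send flow $2$ around the ring in one direction. In each copy of $H$, choose a spanning tree of each part, and send flow $M$ in both directions along every tree edge. This circulation is admissible. Its speed is $2$, since a node of a copy has $F_i\le(k-1)M+2\le2kM$.

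Along the ring, let $\phi$ decrease by $\log2$ on leaving a hot node, increase by $\log2$ on leaving a cold node, and otherwise stay unchanged. This is consistent because hot and cold nodes are equally numerous. It gives equality in (1) at every node outside the copies, and the ring contributes zero to (1) at each port.

Root each tree at its port. For a node $i$ with parent $i'$ and subtree $T_i$, set $\phi_i-\phi_{i'}=A\,c(T_i)/M$. Summing over tree neighbors gives

$$M\sum_{j\sim i}(\phi_j-\phi_i)=-Ac_i .$$

This also holds at the root, because the tree has $c$-sum zero. All increments have absolute value at most $A\Gamma/M\le1$. Hence the left side of (1) at a node of a copy is at most

$$-\ell/k+kM(A\Gamma/M)^2=0 .$$

This proves $\nu^*\le2$.

Now suppose that no neutral split exists. Let $F$ be stabilizing, with potential $\boldsymbol\phi$ and speed $S$. We may assume $S\le m^2\ell$. Every arc outside the copies has an endpoint of population one, so it carries flow at most $S$.

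*Step 1: the two ports of a copy have nearly equal potentials.* Call an edge of $H_t$ *heavy* if one of its arcs carries flow at least $\Lambda$. On such an arc $(i,j)$, Proposition 1(i) gives

$$g(\phi_j-\phi_i)\le\frac{3m\ell}{\Lambda}=\frac1{3k^2m^2},\qquad\text{so}\qquad|\phi_j-\phi_i|\le\frac1{km}.$$

Let $U$ be a component of the spanning subgraph of $H_t$ formed by the heavy edges. At most $k^2/4$ non-heavy edges of $H_t$ and four ring edges leave $U$. The flow out of $U$ is thus at most $k^2\Lambda/4+4S\le k^2\Lambda/2$. Proposition 1(ii) yields

$$A\,c(U)-\ell\le a(U)\le k^3\Lambda/2=A/2 .$$

Since $\ell<A/2$ and $c(U)$ is an integer, $c(U)\le0$. The values $c(U)$ sum to zero over the components, so they all vanish.

If $y_t$ and $z_t$ lay in different components, we could grow these two components by repeatedly attaching an adjacent unassigned component. This would produce a neutral split. Hence a heavy path joins the ports, and

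$$|\phi_{y_t}-\phi_{z_t}|\le1/m\qquad(1\le t\le m). \tag{4}$$

*Step 2: the speed must be large.* Let $X_0$ consist of the cold and idle nodes. For $t\ge1$, let $X_t$ consist of $H_t$ and the $2\ell$ hot nodes that follow it. Then $a(X_t)=\ell$. Put $\rho_i=t^2$ for $i\in X_t$.

Multiply (1) by $\rho_i$ and sum. Using $\sum F_{ij}\rho_i\phi_i=\sum F_{ij}\rho_j\phi_j$, we get

$$\frac{\ell m^3}{3}<\sum_i\rho_ia_i\le\sum_{i,j}F_{ij}\Big[(\rho_j-\rho_i)\phi_j-\rho_i\,g(\phi_j-\phi_i)\Big]. \tag{5}$$

Arcs inside a set $X_t$ contribute at most zero. The remaining arcs lie in $m$ cuts. The cut between $X_{t-1}$ and $X_t$ consists of two edges, one ending at $y_t$ and one at $z_t$. The net flow across it is zero. On its four arcs we may therefore replace $(\rho_j-\rho_i)\phi_j$ by $(\rho_j-\rho_i)(\phi_j-\phi_{y_t})$.

Put $d=2t-1\le2m$. By (4), the bracket for an arc entering a port is now at most $d/m\le2$. For an arc leaving a port, put $\xi=\phi_j-\phi_i$ and $\theta=d/t^2\in(0,1]$. Its bracket is at most

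$$2-d\xi-t^2g(\xi)=2+t^2\big[1-e^\xi+(1-\theta)\xi\big]\le2+t^2\theta^2\le6 .$$

Here we used that the supremum over $\xi$ of the last square bracket is $\theta+(1-\theta)\log(1-\theta)\le\theta^2$, with $0\log0=0$.

Each cut thus contributes at most $16S$ to (5). Hence $\ell m^3/3<16mS$, that is, $S>m^2\ell/48$. ∎

By Lemma 2, any ratio below $m^2\ell/96$ decides whether a neutral split exists.

For (ii), take $\ell=k$ and $h=0$. Then $n=5mk$ and

$$\frac{m^2\ell}{96}=\frac{n^2}{2400k}. \tag{6}$$

With $m=(2400k)^{\lceil1/\epsilon\rceil}$, this exceeds $n^{2-\epsilon}$, and the construction takes polynomial time. In case (a) of Lemma 1 the graph is series-parallel. It is built from the path joining $y_m$ to $z_m$ by repeatedly adding paths in parallel and extending both ends in series. In case (b), all data are polynomially bounded.

Under ETH, there is $\eta_0>0$ such that Subset Sum with $k$ numbers of $O(k)$ bits cannot be solved in time $O(2^{\eta_0k})$. This follows from the sparsification lemma [20] and the textbook reduction from 3-SAT. Suppose that a polynomial-time algorithm has ratio $o(n^2/\log n)$. Fix $\eta>0$ and take $m=\lceil2^{\eta k}\rceil$ in case (a). Since $k\le\eta^{-1}\log_2n$, the ratio is below (6) for all large $k$. This solves Subset Sum in time $2^{O(\eta k)}\operatorname{poly}(k)$, where the constant in the exponent does not depend on $\eta$. For small $\eta$ this contradicts ETH.

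For (iv), use case (b) with $m=1$ and $h=k^2M$. The total population is $4\ell+2k^2M\le2n$, so $v_{\min}\ge1/(2n)$ after normalization. Moreover $\ell<n\le R\ell$, where $R=4+k+81k^{14}\Gamma^2$ is polynomially bounded in $k$. Taking $\ell=(96R)^{\lceil1/\epsilon\rceil}$ gives $n^{1-\epsilon}<n/(96R)\le\ell/96$, as required.

### A nonreversible design: statement (iii)

We first replace an unknown stabilizing circulation by a reversible flow on an auxiliary tree. We then realize that flow by a circulation on $\mathcal G$.

The *blocks* of $\mathcal G$ are its bridges and its maximal 2-connected subgraphs. Fix a root $r$, and let $s_K$ be the node of block $K$ closest to $r$. Each node $i\ne r$ lies in exactly one block $K$ with $i\ne s_K$; put $\pi(i)=s_K$. The edges $\{i,\pi(i)\}$ form a tree $\mathcal T$, in which every block has become a star. These edges need not belong to $\mathcal G$. For symmetric flows $w_i$ on them, condition (3) reads

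$$\sum_ia_if_i^2\le\sum_{i\ne r}w_i(f_i-f_{\pi(i)})^2\quad\text{for all }\boldsymbol f. \tag{7}$$

**Lemma 3.** If $\xi_1+\dots+\xi_l=0$, there are $w_1,\dots,w_l\ge2$ with $\sum_iw_i\le4l$ such that

$$\sum_i(1-e^{\xi_i})f_i^2\le\sum_iw_i(f_i-\zeta)^2\quad\text{for all real }f_1,\dots,f_l,\zeta .$$

*Proof.* For $w>\max\{b,0\}$,

$$\max_f\big[bf^2-w(f-\zeta)^2\big]=\frac{bw}{w-b}\,\zeta^2 .$$

If $\xi_i\le0$, take $w_i=2$ and $b=1-e^{\xi_i}$. The coefficient of $\zeta^2$ is then $2\tanh(|\xi_i|/2)\le\min\{|\xi_i|,2\}$. Let $\sigma$ be the sum of these minima. Then $\sigma\le2l$ and $\sigma\le\sum_{\xi_i>0}\xi_i$.

For the indices with $\xi_i>0$, choose $\eta_i\in[0,\xi_i]$ with sum $\sigma$, and take $w_i=2+\eta_i$. We have $1-e^{\xi_i}\le b:=-\eta_iw_i/2$, and for this $b$ the coefficient of $\zeta^2$ is $-\eta_i$. All the coefficients together sum to at most zero, and $\sum_iw_i=2l+\sigma\le4l$. ∎

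Let $Q$ be stabilizing. Each cycle in (2) lies in a single block $K$. Apply Lemma 3 to it with $\xi_i=\phi_{i^+}-\phi_i$ and $\zeta=f_{s_K}$. The term $i=s_K$, if present, vanishes on the right side. Summing over cycles gives a solution of (7) with

$$\sum_{i\ne r}w_i\le4\sum_C\omega_C|C|=4\sum_iF_i\le4\nu(Q).$$

Thus the semidefinite program that minimizes $\sum w_i$ subject to (7) and $\boldsymbol w\ge0$ has value at most $4\nu^*$. By the Appendix, we can compute a feasible $\boldsymbol w\gg0$ with $\sum w_i\le4.4\,\nu^*$.

Now fix a block $K$. Write $s=s_K$ and $W_K=\sum_{i\in K\setminus\{s\}}w_i$, and choose a neighbor $s'$ of $s$ in $K$. The nodes of $K$ can be ordered in linear time so that $s$ is first, $s'$ is last, and every other node has both an earlier and a later neighbor [17]. For a bridge this is trivial.

Orient all edges of $K$ forward and add the arc $(s',s)$. We call the simple directed cycles of this digraph *laps*. Every lap passes through $s$, and every arc lies on a lap. A circulation $F$ on this digraph is *fair* if all $F_i>0$ and

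$$\sum_{i\in C\setminus\{s\}}\frac{w_i}{F_i}\le1\quad\text{for every lap }C. \tag{8}$$

**Lemma 4.** There is a fair circulation with $F_s=W_K$. Moreover, for every fair $F$ and all $\theta_i>0$, there is $\boldsymbol u\gg0$ on $K$ such that

$$\sum_jF_{ij}\Big(\frac{u_j}{u_i}-1\Big)=w_i\Big(\frac1{\theta_i}-1\Big)\quad(i\ne s),\qquad\sum_jF_{sj}\Big(\frac{u_j}{u_s}-1\Big)\le\sum_{i\ne s}w_i(\theta_i-1).$$

*Proof.* Maximize $\sum_{i\ne s}w_i\log F_i$ over the compact convex set of circulations with $F_s=W_K$. At a maximizer all $F_i$ are positive. The derivative toward the circulation that sends $W_K$ around a lap $C$ is

$$W_K\sum_{i\in C\setminus\{s\}}w_i/F_i-W_K .$$

It is nonpositive, which is (8).

For the second assertion, put $\alpha_i=w_i/F_i\le1$ and $\kappa_i=(1-\alpha_i+\alpha_i/\theta_i)^{-1}$. Set $u_s=1$. Going backward from $s'$, define

$$u_i=\kappa_i\sum_j\frac{F_{ij}}{F_i}u_j\qquad(i\ne s).$$

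This gives the required equalities.

Generate a random lap $C$ by starting at $s$ and using the transition probabilities $F_{ij}/F_i$. Flow conservation and induction along the order give $\Pr(i\in C)=F_i/F_s$. Unrolling the recursion gives

$$\sum_j\frac{F_{sj}}{F_s}u_j=\mathbb E\prod_{i\in C\setminus\{s\}}\kappa_i .$$

We apply the weighted arithmetic–geometric mean inequality twice, using (8) the second time:

$$\prod_{i\in C\setminus\{s\}}\kappa_i\le\prod_{i\in C\setminus\{s\}}\theta_i^{\alpha_i}\le1+\sum_{i\in C\setminus\{s\}}\alpha_i(\theta_i-1).$$

Taking expectations and using $F_i\alpha_i=w_i$ proves the inequality at $s$. ∎

In each block, compute a fair circulation with $F_{s_K}\le1.1\,W_K$, as described in the Appendix. The algorithm outputs the sum of these circulations. It is admissible, because every node of each block lies on a lap carrying positive flow.

To verify stability, note that by (7) the reversible flow $\boldsymbol w$ is stabilizing on $\mathcal T$. Let $\hat{\boldsymbol\phi}$ be its potential, and put $\theta_i=\exp(\hat\phi_i-\hat\phi_{\pi(i)})$. Then (1) on $\mathcal T$ reads

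$$a_i+w_i(1/\theta_i-1)+\sum_{j:\pi(j)=i}w_j(\theta_j-1)\le0,$$

where the second term is absent for $i=r$. Apply Lemma 4 with these $\theta_i$ in every block. Working outward from $r$, rescale the resulting vectors so that they agree at shared nodes. Then $\boldsymbol\phi=\log\boldsymbol u$ satisfies (1) on $\mathcal G$.

Within a block, no node carries more flow than $s_K$. Hence every node has total outflow at most $1.1\sum_KW_K\le4.84\,\nu^*$, and the speed is at most $5\nu^*/v_{\min}$. Theorem 1 is proved. ∎

For equal populations on a 2-connected graph, the same lemmas give an explicit estimate that involves no eigenvalue.

**Corollary 1 (*Equal populations*).** Let $\mathcal G$ be 2-connected, let $v_i=1/n$, and let Assumption 1 hold. Let $\nu_0$ be the least $\nu>\max_i(\beta_i-\delta_i)$ such that

$$\prod_i\Big(1+\frac{\delta_i-\beta_i}{\nu}\Big)\ge1 .$$

Then $\nu_0\le\nu^*\le4n\nu_0$, and $\nu^*=\nu_0$ if $\mathcal G$ is Hamiltonian.

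*Proof.* Use unit populations, so that $a_i=\beta_i-\delta_i$. The product tends to zero at the left endpoint and exceeds one for large $\nu$. So $\nu_0$ exists, and the product equals one there.

The lower bound is an inequality of Friedland–Karlin type [18]. By (1) and Jensen's inequality,

$$1-a_i/F_i\ge\exp\Big(\sum_j\frac{F_{ij}}{F_i}(\phi_j-\phi_i)\Big).$$

Hence $F_i>a_i$ and $\sum_iF_i\log(1-a_i/F_i)\ge0$. Each summand is nondecreasing in $F_i$, and $F_i\le\nu(Q)$. It follows that $\nu(Q)\ge\nu_0$.

The numbers $\xi_i=\log(1-a_i/\nu_0)$ sum to zero, and $a_i=\nu_0(1-e^{\xi_i})$. On a Hamiltonian cycle with flow $\nu_0$, they are the increments of a potential satisfying (1). In general, Lemma 3 turns them into a positive solution of (7) with $\sum w_i\le4n\nu_0$. Lemma 4 realizes this solution on the single block $\mathcal G$ at speed at most $4n\nu_0$. ∎

**Remark 2 (*Trees*).** Every circulation on a tree is symmetric, so there $\nu^*=\nu_{\rm rev}$ is the value of a semidefinite program. By Theorem 1(ii), the full hardness already appears at treewidth two. □

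**Remark 3 (*Positive rates on all arcs*).** In [1], every arc has a positive rate. This requirement does not change $\nu^*$. If $(F,\boldsymbol\phi)$ satisfies (1) and $0<\theta<1$, then by convexity so does $(F/\theta,\theta\boldsymbol\phi)$. At least one inequality becomes strict, because $\boldsymbol\phi$ is nonconstant. Hence $\mu<0$ for $F/\theta$, and a small symmetric flow can be added on every edge. □

## IV. ILLUSTRATIONS

The following examples are evaluated in closed form. Let $n\ge4$ be even, and take unit populations and $\beta_i=2$. Hot nodes have $\delta_i=1$ and cold nodes have $\delta_i=4$.

*Ring graph.* Let nodes $1,\dots,n/2$ be hot and the rest cold. Corollary 1 gives $\nu^*=2$, attained by one-way circulation. For a reversible flow of speed $S$, test (3) with $f_i=\sin\frac{\pi i}{n/2+1}$ on the hot nodes and $f_i=0$ elsewhere. Each arc carries at most $S$, so

$$1\le2S\Big(1-\cos\frac{\pi}{n/2+1}\Big)\le\frac{4\pi^2S}{n^2}.$$

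Thus $\nu_{\rm rev}\ge n^2\nu^*/80$. Every symmetrized criterion loses order $n^2$ on this instance, whereas the design of Theorem 1(iii) loses at most $5n$.

The particular condition of [1] requires $\lambda_2>4n+1$ here. One-way circulation at speed $\nu$ has $\lambda_2=\nu(1-\cos(2\pi/n))$. For $n=20$, the condition therefore accepts this circulation only at speeds above $1650$, although speed $2$ suffices.

*Line graph.* Delete one edge of the ring. All circulations become symmetric, so the same test gives $\nu^*\ge n^2/40$, while $\nu_0=2$. Hence 2-connectivity cannot be dropped from Corollary 1.

*Two hubs.* On $K_{2,n-2}$, give the two hubs zero deficit. Make half of the other nodes hot and half cold, so that again $\nu_0=2$. By Proposition 1(ii), each hot node sends flow at least one to the hubs. Hence $\nu^*\ge(n-2)/4$, and the order $n$ in Corollary 1 is sharp.

## V. CONCLUSIONS

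We determined the approximation exponent of the least stabilizing speed in two regimes, assuming P ≠ NP. For arbitrary populations the exponent is two. Symmetrization attains it, and under ETH no polynomial-time method improves its worst-case ratio by more than a factor of order $\log n$. When every node holds at least half of the average population, the exponent is one, and no symmetrized criterion attains it.

Our hard instances use unequal populations, and the series-parallel ones use exponentially large numbers. We have not determined the best ratio for exactly equal populations, where Theorem 1 gives $5n$, or the full dependence of the best ratio on $v_{\min}$.

## APPENDIX

### A. Solving the convex programs

Theorem 1 uses three convex programs. We check that each has a polynomial-time separation oracle, and that its optimum lies between positive rationals of polynomial bit length.

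The first program minimizes $\max_iF_i/v_i$ over symmetric $F\ge0$ satisfying (3). The second minimizes $\sum w_i$ over $\boldsymbol w\ge0$ satisfying (7). Separation for both is a positive semidefiniteness test. Taking $\boldsymbol f$ to be the indicator of a node shows that both optima are at least $\max_ia_i$.

For an upper bound, let $\sigma=-\sum_ia_i>0$ and $\Delta=\max_i|f_i-f_1|$. Then

$$\sum_ia_if_i^2\le-\sigma f_1^2+\|\boldsymbol a\|_1\big(2|f_1|\Delta+\Delta^2\big)\le\frac{2\|\boldsymbol a\|_1^2}{\sigma}\Delta^2 .$$

On any connected graph, $\Delta^2\le n\sum_{\{i,j\}}(f_i-f_j)^2$, with the sum taken over edges. So the constant flow $2n\|\boldsymbol a\|_1^2/\sigma$ is feasible in both programs. This also shows $\nu^*<\infty$, while Proposition 1(ii) gives $\nu^*\ge\max_i(\beta_i-\delta_i)>0$.

The third program minimizes $F_s$ over fair circulations on an oriented block. By (8) and Lemma 4, its optimum lies between $\max_{i\in K\setminus\{s\}}w_i$ and $W_K$. For separation, first test the linear constraints, including $F_i\ge w_i$. Then find a longest forward path from $s$ to $s'$ with node lengths $w_i/F_i$. If its length exceeds one, the gradient of the violated convex constraint (8) gives a separating hyperplane.

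Each feasible set is preserved under adding a nonnegative flow of the relevant kind. In the first two programs we can add a small multiple of the all-ones flow. In the third we can add a small multiple of a sum of laps, one through each arc. Consequently, the strictly positive feasible points within a factor $1.05$ of the optimum contain a ball, in the relevant linear space, whose radius has polynomial bit length. The ellipsoid method with bisection [21] therefore returns, in polynomial time, a strictly positive rational feasible point within a factor $1.1$ of the optimum.

## REFERENCES

[1] V. Abhishek and V. Srivastava, "On epidemic spreading under mobility on networks," arXiv:1909.02647, 2019.

[2] L. J. S. Allen, B. M. Bolker, Y. Lou, and A. L. Nevai, "Asymptotic profiles of the steady states for an SIS epidemic patch model," *SIAM J. Appl. Math.*, vol. 67, 2007.

[3] D. Gao and C.-P. Dong, "Fast diffusion inhibits disease outbreaks," arXiv:1907.12229, 2019.

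[4] C. Nowzari, V. M. Preciado, and G. J. Pappas, "Analysis and control of epidemics: A survey of spreading processes on complex networks," arXiv:1505.00768, 2015.

[5] V. M. Preciado and M. Zargham, "Traffic optimization to control epidemic outbreaks in metapopulation models," arXiv:1308.3793, 2013.

[6] R. McVinish, P. K. Pollett, and A. Shausan, "Limiting the spread of disease through altered migration patterns," arXiv:1508.00293, 2015.

[7] P.-Y. Massé, Q. Laborde, M. Cherifa, J. Olayé, and L. Oudre, "Flow redirection for epidemic reaction-diffusion control," arXiv:2202.02017, 2022.

[8] M. Talaei, A. I. Rikos, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network-based epidemic control through optimal travel and quarantine management," arXiv:2407.19133, 2024.

[9] Y. Nesterov and V. Y. Protasov, "Optimizing the spectral radius," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[10] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Review*, vol. 48, 2006.

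[11] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[12] V. Borkar and L. Miclo, "On the fastest finite Markov processes," arXiv:1608.07958, 2016.

[13] A. Björklund, T. Husfeldt, and S. Khanna, "Approximating longest directed paths and cycles," in *Proc. ICALP*, 2004.

[14] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Natl. Acad. Sci. USA*, vol. 72, 1975.

[15] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

[16] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

[17] S. Even and R. E. Tarjan, "Computing an $st$-numbering," *Theoret. Comput. Sci.*, vol. 2, 1976.

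[18] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, vol. 42, 1975.

[19] P. van 't Hof, D. Paulusma, and G. J. Woeginger, "Partitioning graphs into connected parts," *Theoret. Comput. Sci.*, vol. 410, 2009.

[20] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
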